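# Packing Traveling Salesperson Tours and Paths in Highly Connected Eulerian Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour of a directed graph is a closed walk that visits every vertex and repeats no arc. We prove that the arcs of every $k$-arc-connected Eulerian digraph can be partitioned into $\Omega(k)$ tours. This is optimal up to the constant, which is absolute. We also find $\lfloor k/C\rfloor$ arc-disjoint spanning trails from $s$ to $t$, for an absolute constant $C$, in every digraph that becomes Eulerian and $k$-arc-connected when $k$ arcs from $t$ to $s$ are added.

The constant integrality ratios for asymmetric traveling salesperson tours and paths amount to fractional packings. Our packings are integral. Both results follow from a version of the Nash-Williams–Tutte theorem that preserves flow conservation. The proofs are existential, and we do not give a polynomial time algorithm.

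## 1 Introduction

In the asymmetric traveling salesperson problem (ATSP) one seeks a closed walk of minimum weight through all vertices of a digraph. Its Held–Karp relaxation asks for a nonnegative vector $x$ on the arcs that has indegree and outdegree one at every vertex and value at least one on every directed cut. If $kx$ is integral, it describes a $k$-regular, $k$-arc-connected multigraph. One way to round $x$ is to decompose this multigraph and keep a light piece.

Kaplan, Lewenstein, Shafrir and Sviridenko [10] decomposed such multigraphs, for a weaker relaxation, to obtain two cycle covers with no common 2-cycle. Feige and Singh [6] split the union of these covers into two Eulerian subgraphs, one of which keeps every component connected. This gave them the ratio $\frac23\log_2 n$. The logarithm remains because the decomposition of [10] only protects the cuts around pairs of vertices. We ask whether the multigraph can be decomposed into pieces of bounded degree that are all connected and spanning.

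Later progress took other routes. Svensson, Tarnawski and Végh [16] proved that the integrality ratio of ATSP is constant, and Köhne, Traub and Vygen [11] did so for the path version. Hajiaghayi and Yun [8] bound both ratios by about $12.26$. Li [12] removed the factor 2 from the path-to-tour reduction of [6]. By duality, a constant integrality ratio gives a *fractional* packing of $\Omega(k)$ spanning closed walks. This argument does not give even two arc-disjoint ones.

Two recent results are closer to our question. First, every $3k$-arc-connected digraph has $k$ arc-disjoint strongly connected spanning subgraphs [2], but these need not be Eulerian. Second, a manuscript of OpenAI [14] proves the strong thin tree conjecture. Combined with the circulation argument of Asadpour et al. [3], it splits a highly connected Eulerian digraph into two, each keeping a small constant fraction of the connectivity. Repeating this gives $\Omega(k^\gamma)$ disjoint tours for some small $\gamma>0$. We know of no earlier linear bound.

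Our digraphs are finite and have at least two vertices. They may have parallel arcs but no loops. A *tour* is a closed walk that visits every vertex and repeats no arc. We write $\deg^+(v)$ for the outdegree of $v$ and $\deg(v)$ for its total degree.

**Theorem 1.** *There is a constant $C$ such that, for every $k\ge1$, the arcs of every $k$-arc-connected Eulerian digraph can be partitioned into $q\ge k/C$ tours. Each tour visits each vertex $v$ between $\deg^+(v)/(2q)$ and $2\deg^+(v)/q$ times.*

A directed cut with $k$ arcs allows at most $k$ disjoint tours, so the order is optimal. The Eulerian hypothesis cannot be dropped. Take $k$ copies of an arc $(a,b)$ and of arcs $(b,v_i),(v_i,a)$ for $1\le i\le k+1$. This digraph is $k$-arc-connected and has no tour.

**Corollary 1.** *If $x$ is feasible for the Held–Karp relaxation and $kx$ is integral, then $kx$ is a sum of at least $k/C$ spanning closed walks, each visiting every vertex at most $2C$ times. For every nonnegative weight function $w$, one of them has weight at most $C\,w(x)$.*

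The corresponding statement for paths also holds. A *spanning $(s,t)$-trail* is a walk from $s$ to $t$ that visits every vertex and repeats no arc.

**Theorem 2.** *There is a constant $C$ with the following property. Suppose that $s\ne t$, and that adding $k\ge1$ arcs from $t$ to $s$ makes a digraph $D$ Eulerian and $k$-arc-connected. Then $D$ contains $\lfloor k/C\rfloor$ arc-disjoint spanning $(s,t)$-trails, each visiting every vertex $v$ at most $C\deg(v)/k$ times.*

Call a digraph *$m$-packed* if, ignoring directions, it contains at least $m$ disjoint spanning trees. The *excess* $\mathrm{ex}(v)$ is the outdegree of $v$ minus its indegree. Both theorems follow from the next one.

**Theorem 3.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. If $D$ is $m$-packed and $q\le m/C_\epsilon$ is a power of two, then the arcs of $D$ can be partitioned into $q$ spanning subgraphs, each of which*

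1. *is $(1-\epsilon)m/q$-packed,*
2. *has excess $\lfloor \mathrm{ex}(v)/q\rfloor$ or $\lceil \mathrm{ex}(v)/q\rceil$ at every vertex $v$, and*
3. *has degree between $(1-\epsilon)\deg(v)/q$ and $(1+\epsilon)\deg(v)/q$ at every vertex $v$.*

The outer structure of the proof is that of [14], which builds on Anari and Oveis Gharan [1]. It consists of halving a tree packing repeatedly, and of a fixed point argument over chains of partitions grouped by their numbers of crossing edges. The estimates in those papers concern Laplacians, which do not see the directions of arcs. We replace them by a count of minimal cuts and a rent-or-buy potential, and so control each direction of a cut separately.

Section 2 deduces Theorems 1 and 2 from Theorem 3, which is proved in Section 3.

## 2 From Balanced Partitions to Tours and Paths

We start with notation. Let $D=(V,E)$. The arcs leaving and entering $U\subseteq V$ form $\delta^+(U)$ and $\delta^-(U)$, and $\delta(U)$ is their union. For a partition $P$ of $V$, the set $E(P)$ consists of the arcs between different parts. Trees, components and edge-connectivity refer to the underlying undirected graph. A single vertex counts as $m$-packed for every $m$.

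We use two classical theorems (see [15]).

- **Nash-Williams–Tutte.** For an integer $m$, $D$ is $m$-packed if and only if $|E(P)|\ge m(|P|-1)$ for every partition $P$.
- **Hoffman.** Let $l\le u$ be bounds on the arcs, and let $\varphi:V\to\mathbb R$ have sum zero. A vector $x$ with $l\le x\le u$ and excess $\varphi$ exists if and only if $l(\delta^+(U))-u(\delta^-(U))\le\varphi(U)$ for all $U$. It can be taken integral when the data are integral.

### 2.1 Tours

*Proof of Theorem 1.* Every part of a nontrivial partition is entered by at least $k$ arcs, so $D$ is $k$-packed. If $k<C_{1/2}$, take $q=1$. Otherwise apply Theorem 3 with $\epsilon=1/2$ and the largest power of two $q\le k/C_{1/2}$. Every class is connected and spanning and has zero excess, so it has an Euler tour. The number of visits to a vertex is half its degree in the class. ∎

Corollary 1 follows by applying Theorem 1 to the multigraph $kx$ and averaging.

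### 2.2 Paths

We need the thin tree theorem. It also follows from Section 3, as shown in Section 3.6.

**Lemma 1 ([14]).** *Every $k$-edge-connected graph has a spanning tree that contains an $O(1/k)$ fraction of every cut.*

The next lemma uses the narrow cut method of Friggstad, Gupta and Singh [7].

**Lemma 2.** *Let $r$ be sufficiently large. A $0.98r$-packed digraph with excess $r$ at $s$, excess $-r$ at $t$ and zero excess elsewhere has a spanning $(s,t)$-trail.*

*Proof.* Call $U$ *narrow* if $s\in U$, $t\notin U$ and $|\delta^-(U)|<r/100$. Then $|\delta(U)|<1.02r$. Two incomparable narrow sets would give a partition into four parts with fewer than $2.04r<3\cdot0.98r$ crossing arcs. So the narrow sets, together with $\emptyset$ and $V$, form a chain $\emptyset=U_0\subset\dots\subset U_h=V$.

Let $i<j$, and split $U_j\setminus U_i$ into nonempty sets $X,Y$. Apply the partition inequality to $U_i,X,Y,V\setminus U_j$, omitting empty parts. It shows that at least $0.98r-2\cdot0.04r=0.9r$ arcs join $X$ and $Y$. Thus $U_j\setminus U_i$ induces a $0.9r$-edge-connected graph.

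Put $V_i=U_i\setminus U_{i-1}$. Let $T$ consist of a tree from Lemma 1 in each $V_i$, and one arc from $V_i$ to $V_{i+1}$ for each $1\le i<h$. Such an arc exists because fewer than $r/100$ arcs enter $U_i$. Then $T$ is a spanning tree that crosses each narrow cut once.

If $\delta(U)$ contains the chosen arc from $V_i$ to $V_{i+1}$, it contains at least $0.9r$ arcs inside $V_i\cup V_{i+1}$. Every arc lies in at most two such unions. Hence, for all $U$,
$$|T\cap\delta(U)|\le O(1/r)\,|\delta(U)|\le|\delta(U)|/102 .$$

Apply Hoffman's theorem with $l=\mathbf 1_T$, $u=1$ and $\varphi=\mathbf 1_s-\mathbf 1_t$. Its condition holds for narrow $U$, since $|T\cap\delta^+(U)|=1$. Every other $U$ with $\varphi(U)\ge0$ has $|\delta^-(U)|\ge|\delta(U)|/102$. If $\varphi(U)=-1$, then $|\delta^-(U)|=(|\delta(U)|+r)/2$. So the condition holds in all cases. We obtain an arc set that contains $T$ and has excess $\varphi$, and we take its Euler trail. ∎

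*Proof of Theorem 2.* Every nonempty set avoiding $s$ is entered by at least $k$ arcs of $D$, so $D$ is $k$-packed. Fix a large constant $C'\ge C_{0.01}$ and put $C=4C'$. We may assume that $k\ge C$.

Apply Theorem 3 with $\epsilon=0.01$ and the largest power of two $q\le k/C'$. Each class has excess $r\in\{\lfloor k/q\rfloor,\lceil k/q\rceil\}$ at $s$, zero excess outside $\{s,t\}$, and hence excess $-r$ at $t$. It has at least $0.99k/q\ge0.98r$ disjoint spanning trees, so Lemma 2 gives a trail in it. There are $q\ge k/(2C')$ classes, and each has degree at most $2\deg(v)/q\le C\deg(v)/k$ at $v$. ∎

## 3 Balanced Partitions

Throughout this section $D=(V,E)$ is $m$-packed, where the integer $m$ exceeds a sufficiently large absolute constant. Put
$$z=\lfloor m^{1/60}\rfloor,\qquad \beta=z^{-6}/2 .$$

### 3.1 Overview

We split $D$ into two halves with relative error $O(1/z)$ and then repeat. The halves come from the following coloring. Let $p_{\rm red}=p_{\rm blue}=(1-1/z)/2$ and $p_{\rm white}=1/z$.

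**Lemma 3.** *There is a set $F\subseteq E$ with a partition into $F_{\rm red},F_{\rm blue},F_{\rm white}$ such that*

1. *$(V,F_{\rm red})$ and $(V,F_{\rm blue})$ are $(\frac12-O(1/z))m$-packed, and*
2. *for every color $c$ and every $U\subseteq V$,*
$$\Big|\,|F_c\cap\delta^+(U)|-p_c\,|F\cap\delta^+(U)|\,\Big|\le 6z^{-3}|\delta(U)| .$$

The red and blue arcs go to different halves. The remaining arcs are used to restore flow conservation.

We would like to color at random and apply the local lemma to cuts, as in [4] and the work cited there. A general graph has too many cuts for this. Section 3.2 shows that there are few minimal cuts after a small number of arcs per vertex are deleted.

These deletions could destroy a small cut between two large sets. To avoid this, Section 3.3 first gathers the ends of arcs at a small number of centers, at every level of a chain of partitions. Section 3.4 removes the dependence on the chain, at the price of making the centers random. Section 3.5 finds one coloring that is good on average over the centers.

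### 3.2 Graphs with Few Bonds

A *bond* is a minimal nonempty cut. Its arcs fall into two *direction classes*, according to the way they cross it.

Every cut $\delta(X)$ of a digraph $H$ is a disjoint union of bonds, in each of which the arcs leaving $X$ form a direction class. Indeed, for each component $K$ of $H[X]$ and each component $K'$ of $H-K$ adjacent to it, take the arcs between $K$ and $K'$.

Call $H$ *tame* if every arc $e$ satisfies
$$\sum_{\text{bonds } b\ni e}\exp(-\beta|b|)\le \exp(-z).$$
Let $\tau(H)$ be the number of maximal forests of $H$. Call a bond $b$ *removable* if $\tau(H-b)<\exp(z-\beta|b|)\,\tau(H)$.

We bound the number of bonds by making each a reasonably likely outcome of one random experiment. Easo, Severo and Tassion [5] use this idea with random walks. Here the experiment is a uniformly random maximal forest.

**Lemma 4.** *A digraph with no removable bond is tame. Moreover, suppose that arcs are deleted in steps from a digraph with $n$ nodes and at most $mn$ arcs. Then the steps that delete a currently removable bond delete at most $4z^7n$ arcs in total.*

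*Proof.* Let $e$ belong to a bond $b$. Adding $e$ to a maximal forest of $H-b$ gives a maximal forest of $H$ in which $b$ is the fundamental cut of $e$. Therefore $\sum_{b\ni e}\tau(H-b)\le\tau(H)$, which proves the first statement.

A forest is determined by letting each node choose a parent arc or nothing. So initially
$$\tau\le\prod_v(1+\deg v)\le(1+2m)^n\le\exp(zn).$$
Deleting arcs never increases $\tau$, and always $\tau\ge1$. Hence $\sum(\beta|b|-z)\le zn$, where the sum is over the deleted removable bonds. There are fewer than $n$ of them, since each creates a new component. Thus $\sum|b|\le2zn/\beta=4z^7n$. ∎

**Lemma 5.** *Let $(V,F)$ be $m'$-packed, where $m'$ is an integer with $m/2\le m'\le m$. There are disjoint sets $K_1,\dots,K_r\subseteq F$ whose union is connected and spanning, with the following property. After $K_1\cup\dots\cup K_{i-1}$ is contracted, the arcs of $K_i$ and their endpoints form a tame, $(m'-9z^7)$-packed digraph.*

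*Proof.* Put $m''=m'-9z^7$. Suppose that the current contraction has $n\ge2$ nodes, and take the union of $m'$ disjoint spanning trees in it. As long as possible, do one of the following:

- delete a removable bond;
- partition a component into $p\ge2$ parts crossed by fewer than $m''(p-1)$ arcs, and delete these arcs.

At most $4z^7n+m''(n-1)<m'(n-1)$ arcs are deleted, so some component with an arc survives. It is tame and $m''$-packed. Take it as the next $K_i$ and contract it. ∎

### 3.3 Clustering the Ends of Arcs

Fix a symmetric pseudometric $d$ on $V$. For a set $A$ of arcs, let $d(A)$ be its total length. Each arc has two *ends*, its tail and its head, and each end lies at a vertex. We also use auxiliary nodes *placed* at vertices, possibly several at the same vertex. Distances between ends and nodes are the distances between their vertices. Put
$$\eta=z^{-7},\qquad B=z^{14},\qquad M=z^{32},\qquad W=z^{40}.$$

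A *network* for a partition $P$ is a forest on auxiliary nodes, with one tree $T_S$ for each part $S$. The nodes may be placed anywhere in $V$. Every end $h$ of an arc of $E(P)$ that lies in $S$ has an *anchor* $a(h)$, which is a node of $T_S$. The network has the rent-or-buy cost
$$W\sum_S d(T_S)+\sum_h d(h,a(h)).$$

Let $\Phi(P)$ be the minimum cost. It is attained, because nodes of one tree that have the same place can be merged and cycles then broken. Note that $\Phi$ is zero for the partition into singletons and for $\{V\}$.

**Lemma 6.** *Let $P$ refine $P'$, and let every part of $P'$ induce an $m/2$-packed subgraph of $D$. Put $Q=E(P)\setminus E(P')$ and $N=|Q|$, and suppose that $N\ge|E(P)|/2>0$. Then all but $7\eta N$ ends of arcs of $Q$ can be assigned to at most $3N/B$ auxiliary nodes, at most $B$ to each, with total distance at most*
$$2\big(\Phi(P)-\Phi(P')\big)+z^{-3}d(Q).$$

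*Proof.* Put $p=|P|\ge2$. Since $2N\ge m(p-1)$, we have $p\le4N/m$ and $N\ge m/2$. The arcs of $E(P)$ have at most $4N$ ends.

**Segments.** Take an optimal network for $P$ with the fewest nodes. Each leaf anchors more than $W$ ends, since otherwise we could move them to its neighbor and delete it. So there are at most $4N/W$ leaves. Give each one-node tree an edge of length zero. The forest is now an edge-disjoint union of at most $8N/W+p\le9N/W$ paths whose inner nodes have degree two. Call these paths *threads*.

Subdivide with edges of length zero so that every end has its own anchor in the interior of a thread, and no two anchors are adjacent. Cut the threads at non-anchor nodes into *segments* with at most $M$ anchors each. We need at most $4N/M+9N/W\le5N/M$ segments.

**The assignment.** A segment is *rich* if it anchors at least $\eta M$ ends of $Q$. The other segments together anchor at most $5\eta N$ ends of $Q$. Put $n_0=\lceil\eta N/M\rceil$, so that $n_0M\le2\eta N$. As $Q$ has $2N$ ends, there are at least $n_0$ rich segments. Let $Y$ consist of the $n_0$ longest rich segments, and let $\lambda$ be the least length in $Y$.

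In each rich segment outside $Y$, divide the ends of $Q$ into consecutive runs of $B$, the last possibly shorter. Assign each run to its first anchor. This leaves at most $7\eta N$ ends unassigned and uses at most $2N/B+5N/M\le3N/B$ nodes. Let $R$ be the sum of $d(h,a(h))$ over the ends of $Q$. The total distance is at most
$$R+5BN\lambda/M. \tag{1}$$
We pay for this by building a cheap network for $P'$.

**Links.** For $e\in Q$, let $\ell(e)$ be the distance between its two anchors, which lie in different trees. Then $\ell(Q)\le d(Q)+R$. To *add* $e$ to the forest means to join its anchors.

Along each thread, group the members of $Y$ into consecutive triples, leaving at most two over. This gives at least $(n_0-18N/W)/3\ge n_0/4$ triples. The *link* of a triple is an arc of $Q$ of least $\ell$ among those with an anchor in its middle segment. That segment is rich, and an arc has two anchors. So the sum of $\ell$ over the links of all triples is at most $2\ell(Q)/(\eta M)$.

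Mark each tree independently with probability $1/2$. For some outcome, at least $n_0/16$ triples lie in a marked tree and have a link leading to an unmarked tree. Put $g=\lceil10BN/(MW)\rceil$. Our parameters give
$$6p\le g\le 20BN/(MW)\le n_0/16 .$$
Among these triples choose the $g$ with the cheapest links, and let $Z$ be the set of their links. Then
$$W\ell(Z)\le W\cdot\frac{16g}{n_0}\cdot\frac{2\ell(Q)}{\eta M}\le\frac{640B}{\eta^2M}\,\ell(Q)=640z^{-4}\ell(Q).$$

Next, average over the disjoint spanning trees in each part of $P'$. This gives a set $Z_0\subseteq Q$ that connects the parts of $P$ within each part of $P'$, with $|Z_0|<p$ and $\ell(Z_0)\le2\ell(Q)/m$. Altogether,
$$W\big(\ell(Z)+\ell(Z_0)\big)\le \tfrac12z^{-3}\big(d(Q)+R\big). \tag{2}$$

**The new network.** Remove the edges and inner nodes of the two outer segments of each chosen triple. The forest now has $p+2g$ components. The stretch between the two outer segments of a triple is one of these components, and the link of the triple joins it to an unmarked tree. So adding $Z$ leaves $p+g$ components.

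Put removed segments back, one at a time, as long as one of them joins two different components. Fewer than $p+g$ are put back. Also put back those that contain an anchor of $Z_0$, and add $Z_0$. At least $g-3p\ge g/2$ segments stay removed. The surviving nodes of each old tree are connected to each other, and every added arc lies within a part of $P'$. So the components now correspond to the parts of $P'$.

Forget the ends of $Q$. Move each remaining anchor in a removed segment to an endpoint of that segment. Delete edges from cycles to obtain a network for $P'$. Each removed segment saves at least $(W-M)\lambda\ge W\lambda/2$. By (2),
$$\Phi(P')\le\Phi(P)-R-\frac{gW\lambda}{4}+\frac{d(Q)+R}{2z^3}\le\Phi(P)-\frac12\Big(R+\frac{5BN\lambda}{M}\Big)+\frac{d(Q)}{2z^3}.$$
Together with (1), this proves the lemma. ∎

### 3.4 Random Sketches

A *sketch* $\omega$ is a tame digraph obtained by taking some arcs of $D$ and attaching their ends to auxiliary nodes, called *centers*. We allow no isolated centers, so there are finitely many sketches. For $U\subseteq V$, let $\mathrm{dis}_\omega(U)$ be the number of ends in $\omega$ that $U$ separates from their centers.

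**Lemma 7.** *Let $\mathcal C$ be a chain of partitions, ordered by refinement, all of whose parts induce $m/2$-packed subgraphs of $D$. There is a distribution on sketches such that*
$$\mathbb E\,\mathrm{dis}_\omega(U)\le z^{-3}|\delta(U)|\quad\text{for all }U, \tag{3}$$
*and every sketch in its support omits at most $z^{-6}|E(P)|$ arcs of $E(P)$, for every $P\in\mathcal C$.*

*Proof.* Add $\{V\}$ and the partition $P_0$ into singletons to $\mathcal C$. As long as $P_j\ne\{V\}$, let $P_{j+1}$ be the finest member with $|E(P_{j+1})|\le|E(P_j)|/2$. The sets $Q_j=E(P_j)\setminus E(P_{j+1})$ partition $E$.

Given a pseudometric $d$, apply Lemma 6 to each pair $P_j,P_{j+1}$. The arcs of $Q_j$ with both ends assigned form a digraph of maximum degree at most $B$ on at most $3|Q_j|/B$ centers. By Lemma 4, deleting at most $12z^{-7}|Q_j|$ arcs makes it tame. Let $\omega$ be the disjoint union of these tame digraphs.

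This sketch omits at most $19z^{-7}|Q_j|$ arcs of each $Q_j$. Given $P\in\mathcal C$ other than $\{V\}$, let $P_j$ be the last selected partition that refines it. Then $E(P)\subseteq E(P_j)$ and $|E(P_j)|<2|E(P)|$. So $\omega$ omits at most $38z^{-7}|E(P)|\le z^{-6}|E(P)|$ arcs of $E(P)$.

The potentials telescope, so the total distance from ends to centers is at most $z^{-3}d(E)$. Let $d_U(u,v)$ be 1 if $U$ separates $u$ and $v$, and 0 otherwise. For any weights $\alpha_U\ge0$, taking $d=\sum_U\alpha_Ud_U$ gives a sketch that satisfies the omission bounds and
$$\sum_U\alpha_U\big(\mathrm{dis}_\omega(U)-z^{-3}|\delta(U)|\big)\le0 .$$
The minimax theorem now gives the distribution. ∎

The next step is the fixed point argument of [14], applied to omission probabilities in place of resistances. Put $m'=\lfloor(1-z^{-3})m\rfloor$.

**Lemma 8.** *There are a distribution $\mu$ on sketches satisfying (3) and a set $F\subseteq E$ such that $(V,F)$ is $m'$-packed and each arc of $F$ is omitted with probability at most $z^{-3}$.*

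*Proof.* We first recall a standard fact. For $A\subseteq E$, consider the vertex sets that induce $m'$-packed subgraphs of $(V,A)$. The union of two intersecting such sets is another: contract the first and combine the trees. So the maximal ones form a partition $P(A)$, which becomes coarser as $A$ grows.

If $P(A)$ has $p\ge2$ parts, then fewer than $m'(p-1)$ arcs of $A$ cross it. Otherwise take a minimal family of $p'\ge2$ parts joined by at least $m'(p'-1)$ arcs of $A$. With its parts contracted, this family satisfies the Nash-Williams–Tutte condition. Its union is then $m'$-packed, contrary to maximality.

For each linear order $\pi$ of $E$, apply Lemma 7 to the partitions $P(A)$ of all prefixes $A$ of $\pi$. Let $\mu^\pi$ be the resulting distribution, and let $y^\pi_e$ be its probability of omitting $e$. For $y\in[0,1]^E$ put
$$\Gamma(y)=\mathrm{conv}\{y^\pi: y\text{ is nondecreasing along }\pi\}.$$
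This map has nonempty convex values and a closed graph. By Kakutani's theorem, some $y$ lies in $\Gamma(y)$. Let $\mu$ be the corresponding mixture of the $\mu^\pi$. It satisfies (3), and its omission probabilities are $y$.

Put $F=\{e:y_e\le z^{-3}\}$ and $P=P(F)$. The set $F$ is a prefix of every order in the mixture, so $y(E(P))\le z^{-6}|E(P)|$. Suppose that $|P|\ge2$. Then
$$|F\cap E(P)|<m'(|P|-1)\le(1-z^{-3})|E(P)| .$$
So more than $z^{-3}|E(P)|$ arcs of $E(P)$ have $y_e>z^{-3}$, a contradiction. Hence $P=\{V\}$. ∎

### 3.5 Proof of Lemma 3

We need a local lemma that tolerates a small weight of bad events at each variable. The following is a form of the partial resampling of Harris and Srinivasan [9]. We include a proof, using the witness trees of Moser and Tardos [13].

**Lemma 9.** *Consider finitely many independent random variables and finitely many events. Each event $A$ has a weight $w_A>0$ and is determined by a nonempty set $S_A$ of variables. Suppose that every variable $e$ satisfies*
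$$\sum_{A:\,e\in S_A}w_A\Pr[A]\,|S_A|\exp(\beta|S_A|)\le\beta .$$
*Then there is an outcome in which, for every $e$, the events that occur and have $e\in S_A$ have total weight less than 1.*

*Proof.* Draw an infinite table of independent samples for each variable, and start from the first samples. While some variable has total weight at least 1, pick the first such variable $e$. Select an occurring event $A$ with $e\in S_A$, with probability proportional to its weight. This probability is at most $w_A$. Advance all variables of $S_A$ to their next samples, and label the step $(e,A)$.

The witness tree of a step has that step as its root. Scan the earlier steps backwards, and attach each to a deepest node with which it shares a variable, if there is one. The children of a node have distinct labels. Different steps give different labeled trees, since later steps with the same label give trees with more copies of that label.

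The earlier steps that share a variable with a node are exactly the deeper nodes that do so. Hence a labeled tree determines the table entries on which each of its events must hold, and these entries are disjoint for different nodes. All these events hold with probability $\prod\Pr[A]$.

Every step that picks $e$ also resamples $e$. So for each node $(e,A)$ the tree also determines a number $j$ such that $A$ must be selected the $j$th time $e$ is picked. The pairs $(e,j)$ are distinct. Given the table and the past, each such selection has probability at most $w_A$. Thus a fixed tree appears with probability at most $\prod w_A\Pr[A]$.

Put $\theta_A=w_A\Pr[A]\exp(\beta|S_A|)$. By induction on the depth, the sum of these products over the trees with root $(e,A)$ is at most
$$w_A\Pr[A]\prod_{A':\,S_{A'}\cap S_A\ne\emptyset}(1+\theta_{A'})^{|S_{A'}|}\le\theta_A .$$
So the expected number of steps is finite, and the process stops. ∎

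*Proof of Lemma 3.* Take $\mu$ and $F$ from Lemma 8, and take the tame digraphs $K_i$ from Lemma 5. Give each arc color $c$ with probability $p_c$, independently. Put $f_c(e)=\mathbf 1[e\text{ has color }c]-p_c$ for $e\in F$, and $f_c(e)=0$ for $e\notin F$.

Let $b$ be a bond of a sketch or of some $K_i$. Call it *uneven* if $|f_c(b')|>z^{-3}|b|$ for some color $c$ and some direction class $b'$ of $b$. By Hoeffding's inequality, this has probability at most $12\exp(-4\beta|b|)$. Give this event weight $z^3\mu(\omega)$ for a bond of a sketch $\omega$ in the support of $\mu$, and weight 1 for a bond of $K_i$.

By tameness and the bound $|b|\exp(-\beta|b|)\le1/\beta$, the sum in Lemma 9 is at most $12(z^3+1)\exp(-z)/\beta\le\beta$. So there is a coloring in which

- no $K_i$ has an uneven bond, and
- for each arc $e$, the probability over $\omega\sim\mu$ that $e$ lies in an uneven bond of $\omega$ is less than $z^{-3}$.

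Let $F_c$ be the set of arcs of $F$ with color $c$.

At least a $p_{\rm red}-2z^{-3}$ fraction of each cut of $K_i$ is red. The same holds for the arcs crossing any partition of $K_i$, as we see by summing over the parts. So the red arcs of $K_i$ contain $\lfloor(p_{\rm red}-2z^{-3})(m'-9z^7)\rfloor$ disjoint spanning trees of $K_i$. One tree from each $K_i$ gives a spanning tree of $V$. The same applies to blue, and this proves the first statement.

For the second, fix $U$ and $c$. In a sketch $\omega$, consider the cut defined by the centers placed in $U$. Decompose it into bonds as in Section 3.2, and let $X^+$ be its outgoing arcs. Each bond $b$ contributes at most $z^{-3}|b|$ to $|f_c(X^+)|$, or at most $|b|$ if it is uneven.

With at most $\mathrm{dis}_\omega(U)$ exceptions, the arcs of $\omega$ cross this cut exactly as they cross $\delta(U)$. Let $I_\omega$ be the union of the uneven bonds of $\omega$, and let $O_\omega$ be the set of arcs of $F$ that $\omega$ omits. Then
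$$|f_c(\delta^+(U))|\le z^{-3}|\delta(U)|+|I_\omega\cap\delta(U)|+|O_\omega\cap\delta(U)|+3\,\mathrm{dis}_\omega(U).$$
The expectation of the right side is at most $6z^{-3}|\delta(U)|$. ∎

### 3.6 Halving

**Lemma 10.** *The arcs of $D$ can be partitioned into two $(\frac12-O(1/z))m$-packed spanning subgraphs. At every vertex $v$, each has excess $\lfloor\mathrm{ex}(v)/2\rfloor$ or $\lceil\mathrm{ex}(v)/2\rceil$ and degree $(\frac12\pm O(1/z))\deg(v)$.*

*Proof.* Apply Lemma 3, and put $A=F_{\rm white}\cup(E\setminus F)$. For every $U$,
$$|A\cap\delta(U)|\ge(1/z-12z^{-3})|\delta(U)|\ge|\delta(U)|/(2z).$$

Let $x$ be 1 on $F_{\rm red}$, 0 on $F_{\rm blue}$ and $\frac12$ on $A$. Then $x-\frac12=(f_{\rm red}-f_{\rm blue})/2$. So the net flow of $x-\frac12$ out of $U$ has absolute value at most $12z^{-3}|\delta(U)|\le|A\cap\delta(U)|/z$. By Hoffman's theorem, we can change $x$ by at most $1/z$ on each arc of $A$ so that its excess becomes exactly $\mathrm{ex}(v)/2$ at every $v$. The new vector lies in $[0,1]^E$. By Lemma 3 with $U=\{v\}$, its outdegree at $v$ is $\deg^+(v)/2\pm O(\deg(v)/z)$.

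Split each vertex with a new arc that carries its outdegree, and supply the excesses by arcs from a new root. This gives a circulation, possibly negative on the root arcs. By integrality, all its values can be rounded up or down to give an integral circulation.

The arcs of $D$ rounded to 1 form one half, and the others form the second. The first contains $F_{\rm red}$ and the second contains $F_{\rm blue}$. Their excesses are as required. Rounding changes each degree by $O(1)$, which is $O(\deg(v)/z)$ because $\deg(v)\ge m$. ∎

*Proof of Theorem 3.* Let $q=2^j$, and apply Lemma 10 to all current classes for $j$ rounds. As long as the classes after $i$ rounds are $m/2^{i+1}$-packed, the next round halves the packing guarantee and the degrees up to a relative error $O((m/2^{i+1})^{-1/60})$. These errors form a geometric series, whose sum over $i<j$ is $O((m/q)^{-1/60})$.

For large $C_\epsilon$, the accumulated relative error is therefore below $\min(\epsilon,\frac12)$. This justifies the assumption by induction, and it proves statements 1 and 3. Halving and rounding $j$ times leaves each excess between $\lfloor\mathrm{ex}(v)/q\rfloor$ and $\lceil\mathrm{ex}(v)/q\rceil$, which is statement 2. ∎

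Finally we recover Lemma 1. A $k$-edge-connected graph is $\lfloor k/2\rfloor$-packed, and for bounded $k$ any spanning tree will do. Otherwise orient the graph arbitrarily and repeatedly pass to the red arcs of Lemma 3. Each round keeps at most a $\frac12+O(1/z)$ fraction of each cut and at least a $\frac12-O(1/z)$ fraction of the trees. By the same geometric series, after $\log_2k-O(1)$ rounds we have a connected spanning subgraph with an $O(1/k)$ fraction of every cut.
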